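# Multi-Period Mean-Variance Portfolio Selection When Exit May Depend on Serially Correlated Returns: Sharp Rare-Exit Asymptotics under Heavy and Gaussian Tails

Claude

*Autonomous unpublished manuscript*

We study multi-period mean-variance portfolio selection when the distribution of the exit time is known but its dependence on the returns is arbitrary and unknown. Wealth is discounted, and exit has probability about $h$ in each of the first $h^{-1/2}$ periods. As $h\to0$, we find the guaranteed efficient frontier, with its leading constant, in two classes of markets. In the first, innovations are symmetric with a power tail of index $\alpha>2$, and the conditional Sharpe ratio is nonzero, square integrable, stationary, and geometrically mixing. The best guaranteed squared Sharpe ratio is then asymptotic to an explicit multiple of $h^{-1+1/\alpha}$, and a myopic strategy attains it. The second class consists of stationary Gaussian returns, including invertible ARMA and long-memory ARFIMA processes. There the answer is $\gamma/(h\log(1/h))$ for an explicit spectral constant $\gamma$, and it is attained by a strategy that uses neither the mean nor the correlations. In both classes an independent exit time gives the order $1/h$.

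## 1. Introduction

The mean-variance model of Markowitz [1] was solved over many periods by Li and Ng [2], for independent returns and a fixed horizon. Much later work has tried to remove these two restrictions.

Serial correlation entered portfolio theory with Hakansson [3], who asked when myopic behavior remains optimal. Balvers and Mitchell [4] treated exponential utility with Gaussian ARMA(1,1) returns, and Dolinsky and Zuk [5] did so for an arbitrary Gaussian vector. For the mean-variance criterion, Xu and Li [6] obtained backward recursions, and Černý and Kallsen [7] described the solution in general semimartingale markets. These solutions involve nested conditional expectations, from which the effect of the correlations is hard to read.

Uncertain horizons go back to Yaari [8] and Merton [9]. Zhang and Li [10], whose paper is our starting point, combined an uncertain horizon with serially correlated returns. They name job loss among the causes of exit, but their exit time is independent of the market. Such events may well be most likely just after a loss. Martellini and Urošević [11] and Blanchet-Scalliet et al. [12] allow a dependence that the investor knows, and Huang et al. [13] take a worst-case CVaR approach to a static portfolio. Optimization over all random times with a given law is studied by Glasserman and Yang [14], Bayraktar and Miller [15], and Beiglböck et al. [16], for a payoff process that is fixed in advance.

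We know of no published determination of the dynamic frontier that can be guaranteed, under serial correlation, from the law of the exit time alone. This paper determines it asymptotically when the exit probability $h$ per period is small. Under the assumptions of Section 2, the least guaranteed variance for an expected discounted gain $z$ satisfies
$$V(z)\sim \frac{K_\alpha c^{1/\alpha}}{\|s_0\|_{\alpha/(\alpha-1)}}\,h^{1-1/\alpha}z^2\quad\text{(heavy tails)},\qquad V(z)\sim\frac{h\log(1/h)}{\gamma}\,z^2\quad\text{(Gaussian)}.$$
Here $cy^{-\alpha}$ is the tail of the innovations, $s_0$ is the conditional mean return divided by its conditional scale, and $K_\alpha$ and $\gamma$ are given in (3.2) and (3.7). With independent exit the variance has order $hz^2$. The independence assumption can therefore understate risk by an unbounded factor. Moreover, the tails decide how serial correlation matters: through one marginal moment in the first case, and through the whole spectrum in the second.

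We use the embedding idea of [2], and then construct matching strategies and exit times. Several ingredients are borrowed:

- The lower bounds use the Cauchy–Schwarz argument of Hansen and Jagannathan [17].
- The heavy-tailed upper bound uses a deterministic multiplier for the exit law, as in the transport view of [14, 16], and the principle of a single large jump [18].
- The constant $\gamma$ is the per-period analogue of the minimal martingale entropy computed in [5]. Links between entropy, utility, and shortfall probabilities appear in [19, 20].
- Lemma 3.3 follows the entropy method of Donsker and Varadhan [21], and pooling simple trading rules is the idea behind universal portfolios [22, 23].

Section 2 sets up the problem and an auxiliary problem, which Section 3 solves asymptotically. Section 4 gives the strategies and frontiers. Section 5 treats several risky assets, Section 6 works out an AR(1) example, and Section 7 concludes.

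## 2. Modeling

There is one riskless asset and one risky asset. All amounts are measured in units of the riskless asset, so $r_t^0=1$ in the notation of [10]. The information at time $t$ is $\mathcal F_t$, and $E_t$ is the corresponding conditional expectation. The excess return $R_t$ is $\mathcal F_{t+1}$-measurable. A strategy invests an $\mathcal F_t$-measurable amount $u_t$ in the risky asset, and wealth follows
$$x_{t+1}=x_t+R_tu_t,\qquad t=0,\dots,T-1, \tag{2.1}$$
from a constant $x_0$. We require only that each $x_t$ be square integrable.

The exit time has law $(p_1,\dots,p_T)$, and we put $F(t)=p_1+\dots+p_t$. Let $\mathcal T$ be the set of all random times with this law, on any extension of the probability space. Let $\mathcal T_0\subset\mathcal T$ consist of the *nonanticipating* times, for which $P(\tau=t\mid\mathcal F_\infty)$ is $\mathcal F_t$-measurable for every $t$.

The market is fixed, while $T$ and the exit law depend on a parameter $h\to0$.

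**Assumption E.** $T>h^{-1/2}$ and $\max_{t\le h^{-1/2}}|p_t/h-1|\to0$.

This covers the geometric law with hazard $h$ truncated at $T$, and the uniform law with $h=1/T$. The market satisfies one of the next two assumptions.

**Assumption H.** $R_t=\sigma_t(s_t+\varepsilon_t)$, where $\sigma_t>0$ and $s_t$ are $\mathcal F_t$-measurable. Each $\varepsilon_t$ is $\mathcal F_{t+1}$-measurable, independent of $\mathcal F_t$, and distributed as a symmetric variable $\varepsilon$ with
$$P(|\varepsilon|>y)\sim cy^{-\alpha}\quad(y\to\infty),\qquad c>0,\ \alpha>2.$$
The process $(s_t)$ is strictly stationary and strongly mixing at a geometric rate, and $0<Es_0^2<\infty$.

Causal ARMA processes with Student innovations of more than two degrees of freedom are examples [24], apart from centered independent returns. The volatility $\sigma_t$ may be random.

**Assumption G.** $(R_t)$ is stationary Gaussian with mean $\mu$, and $\mathcal F_t=\sigma(R_0,\dots,R_{t-1})$. Writing $\langle\cdot\rangle$ for the average over $\lambda\in[-\pi,\pi]$, we have $\operatorname{Cov}(R_j,R_0)=\langle e^{ij\lambda}f\rangle$, where
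$$f(\lambda)=|1-e^{i\lambda}|^{-2d}f_0(\lambda),\qquad 0\le d<\tfrac12,$$
and $f_0$ is continuous and positive. The case of constant $f$ with $\mu=0$ is excluded.

For a risk aversion $\omega>0$, the investor's problem is
$$P(\omega):\qquad \sup_u\inf_{\tau\in\mathcal T}\{Ex_\tau-\omega\operatorname{Var}(x_\tau)\}. \tag{2.2}$$
The guaranteed efficient frontier is
$$V(z)=\inf\Big\{\sup_{\tau\in\mathcal T}\operatorname{Var}(x_\tau):\ \inf_{\tau\in\mathcal T}Ex_\tau\ge x_0+z\Big\},\qquad z>0. \tag{2.3}$$
With $S(u,\tau)=(Ex_\tau-x_0)/\sqrt{\operatorname{Var}(x_\tau)}$ and $0/0=0$, define
$$S_*=\sup_u\inf_{\tau\in\mathcal T}S(u,\tau)\ \le\ S^*=\inf_{\tau\in\mathcal T_0}\sup_uS(u,\tau). \tag{2.4}$$
In $S_*$ the exit rule is unknown and may even anticipate the market. In $S^*$ it is nonanticipating and is disclosed before trading starts.

The *shortfall* of a strategy is $X_t=1-(x_t-x_0)$. The auxiliary problem has the upper and lower values
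$$A:\qquad \overline e=\inf_u\sup_{\tau\in\mathcal T}EX_\tau^2\ \ge\ \underline e=\sup_{\tau\in\mathcal T_0}\inf_uEX_\tau^2. \tag{2.5}$$

**Theorem 2.1.** *Suppose that $\overline e\sim\underline e\sim e_h$, where $0<e_h\to0$. Then $V(z)\sim e_hz^2$ and $S_*^2\sim(S^*)^2\sim1/e_h$, and $P(\omega)$ has value $x_0+(1+o(1))/(4\omega e_h)$. If $u$ attains $\overline e$ asymptotically, then $u/(2\omega e_h)$ attains this value and $S_*$ asymptotically.*

*Proof.* Suppose that $u$ has $\sup_\tau EX_\tau^2\le e'<1$. For $v>0$, the strategy $vu$ gains $v(1-X_\tau)$. For every $\tau$, this gain has mean at least $v(1-\sqrt{e'})$ and variance at most $v^2e'$.

Conversely, let $\tau\in\mathcal T_0$ satisfy $\inf_uEX_\tau^2\ge e''$. If $u$ has mean gain $v\ne0$, then $u/v$ has shortfall $(Ex_\tau-x_\tau)/v$ at $\tau$. Hence $\operatorname{Var}(x_\tau)\ge e''v^2$. All the claims follow on taking $e'\sim e''\sim e_h$. □

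The next theorem produces unfavorable exit times with exactly the prescribed law.

**Theorem 2.2.** *Let $F(m)<1$. For $1\le t\le m$, let $w_t\ge0$ and $\xi_t$ be $\mathcal F_t$-measurable, with $\xi_t=0$ where $w_t=0$. Suppose that*
$$Ew_t\le p_t,\qquad\sum_{t=1}^m w_t\le1-F(m),\qquad\sum_{t=1}^mE(\xi_tX_t)=1\ \text{ for every strategy}. \tag{2.6}$$
*Then $1/\underline e\le\sum_{t=1}^mE(\xi_t^2/w_t)$.*

*Proof.* Put $w_t'=w_t+p_t-Ew_t$ and $W=\sum_{t\le m}w_t'$. Then $W\le1$ and $EW=F(m)$. Given $\mathcal F_\infty$, let $\tau=t$ with probability $w_t'$ for $t\le m$, and with probability $(1-W)p_t/(1-F(m))$ for $t>m$. Then $\tau\in\mathcal T_0$ and $EX_\tau^2\ge\sum_tE(w_tX_t^2)$. Apply the Cauchy–Schwarz inequality to the last identity in (2.6). □

## 3. Asymptotic Solution of Auxiliary Problem $A$

We begin with notation. The letter $C$ denotes positive constants independent of $h$ and $t$. A quantity is *negligible* in a large parameter if it decays faster than every power of that parameter.

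Under Assumption H, let $\beta=\alpha/(\alpha-1)\in(1,2)$ and $\nu(dy)=\frac\alpha2|y|^{-\alpha-1}dy$. For $\theta>1$ put
$$N(\theta)=\nu\{|1-y|>\theta\}=\frac{(\theta-1)^{-\alpha}+(\theta+1)^{-\alpha}}2,\qquad J(\theta)=\int\big((1-y)^2-\theta^2\big)_+d\nu=\int_\theta^\infty2zN(z)\,dz, \tag{3.1}$$
$$K_\alpha=\frac\beta2\min_{\theta>1}\big[(\alpha-1)\theta^{2\alpha-2}J(\theta)\big]^{1/\alpha}. \tag{3.2}$$
The bracket tends to infinity at both ends of $(1,\infty)$. Fix a minimizer $\theta$, and write $N=N(\theta)$, $J=J(\theta)$, $k=N^{-1/\alpha}$, and $I=\alpha J/2$. The first-order condition is $\theta^2N=(\alpha-1)J$, which gives
$$\theta^2+k^\alpha J=2kK_\alpha,\qquad K_\alpha=k^{\alpha-1}I. \tag{3.3}$$
On $D=\{y:|1-y|>\theta\}$ we have
$$\int_D(1-y)^2d\nu=2I,\qquad\int_Dy(y-1)\,d\nu=I,\qquad\int_D(1-y)\,d\nu=I. \tag{3.4}$$
Indeed, the first integral is $J+\theta^2N$. The second follows by differentiating $\int((1-vy)^2-\theta^2)_+d\nu=v^\alpha J$ at $v=1$. The third is their difference.

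For each polynomial $q$ of degree at most two, the tail assumption and integration by parts give
$$E[q(a\varepsilon);\,a\varepsilon\in D]=c|a|^\alpha\Big(\int_Dq\,d\nu+o(1)\Big),\qquad a\to0. \tag{3.5}$$
Set
$$\Delta=(E|s_0|^\beta)^{1/\beta},\quad\varphi(s)=\operatorname{sign}(s)\Big(\frac{|s|}\Delta\Big)^{\beta-1},\quad b=\Big(\frac ch\Big)^{1/\alpha},\quad e_H=\frac{K_\alpha hb}\Delta. \tag{3.6}$$
Then $E|\varphi(s_0)|^\alpha=1$, $s\varphi(s)=\Delta|\varphi(s)|^\alpha$, and $hb=cb^{1-\alpha}$. In proofs we absorb $\sigma_t$ into $u_t$ and take $\sigma_t=1$.

Under Assumption G, the function $g=1/f$ is continuous. Set
$$\gamma=\tfrac12\big[\mu^2g(0)+\langle\log f\rangle+\log\langle g\rangle\big],\qquad L=\log\frac1h,\qquad e_G=\frac{hL}\gamma. \tag{3.7}$$
Jensen's inequality shows that $\gamma>0$. Let $\Sigma_t$ be the covariance matrix of $(R_0,\dots,R_{t-1})$.

Besides Hoeffding's inequality and Gaussian concentration, we use four published results.

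- (Yokoyama [25].) A bounded, centered, stationary, geometrically strongly mixing sequence satisfies $E|\sum_{j<t}Y_j|^r\le C_rt^{r/2}$ for every $r\ge2$.
- (Freedman [26].) Suppose that a martingale starts at zero, has increments bounded by $\kappa$, and has total conditional variance at most $v$. It leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2v+2\kappa x))$.
- (Hanson–Wright [27].) If $Y$ has independent centered coordinates bounded by $M$, then $P(|Y'BY-EY'BY|>x)\le2\exp(-C_M^{-1}\min\{x^2/\|B\|_{HS}^2,\,x/\|B\|\})$.
- (Szegő; see [28], which includes vector processes.) $t^{-1}\log\det\Sigma_t\to\langle\log f\rangle$, with $\log\det f$ in the vector case.

We treat heavy tails first. Fix $M$ large enough that $\Delta_M=E[s_0\varphi(s_0);|s_0|\le M]$ is positive. Consider the strategy
$$u_t=\frac{a_tX_t}{\sigma_t},\qquad a_t=\frac kb\,\varphi(s_t)\mathbf 1_{\{|s_t|\le M\}},\qquad t<m=\lceil b\log^2b\rceil, \tag{3.8}$$
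with no trading afterwards. Since $\alpha>2$, we have $m<h^{-1/2}$ for small $h$.

**Lemma 3.1.** *Under Assumptions E and H, strategy (3.8) satisfies $\sup_{\tau\in\mathcal T}EX_\tau^2\le(1+o(1))K_\alpha hb/\Delta_M$.*

*Proof.* We have $X_{t+1}=X_t(1-a_ts_t-a_t\varepsilon_t)$, with $|a_t|\le C/b$ and $0\le a_ts_t\le C/b$. Fix $r\in(2,\alpha)$. Taylor's formula and $E\varepsilon=0$ give
$$E|z-a\varepsilon|^r\le1+Ca^2,\qquad0\le z\le1,\ |a|\le1. \tag{3.9}$$
Thus $E|X_t|^r\le2$ for $t\le m$ and small $h$. By Hölder's inequality, an event of negligible probability in $b$ contributes negligibly to $E\max_{t\le m}X_t^2$.

Fix $\eta>0$, and call $j<m$ a *jump date* if $|\varepsilon_j|>b^{4/5}$. Let $\Gamma$ be the event that, for all $t\le m$,
$$\Big|\sum_{j<t}a_js_j-\frac{k\Delta_Mt}b\Big|\le\eta,\qquad\Big|\sum_{j<t}a_j\varepsilon_j\mathbf 1_{\{|\varepsilon_j|\le b^{4/5}\}}\Big|\le\eta.$$
The first condition fails with negligible probability, by Yokoyama's bound and a union bound. So does the second, by Freedman's inequality: symmetry makes the sum a martingale, its increments are at most $Cb^{-1/5}$, and its total conditional variance is at most $Cm/b^2$.

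Put
$$y_t=e^{-k\Delta_Mt/b},\qquad U_j=\max\{\theta,|1-a_j\varepsilon_j|\},\qquad\psi_t=e^{6\eta}\theta^2y_t^2.$$
At dates other than jump dates, the factor $1-a_js_j-a_j\varepsilon_j$ is positive and at most $e^{-a_js_j-a_j\varepsilon_j}$. At jump dates, its absolute value is at most $e^{\eta-a_js_j}U_j$ for small $h$. Hence, on $\Gamma$,
$$|X_t|\le e^{2\eta}y_t\prod_{\text{jump dates }j<t}e^\eta U_j,\qquad t\le m. \tag{3.10}$$

Let $Z=\max_{t\le m}(X_t^2-\psi_t)_+$. On $\Gamma$, we have $Z=0$ if there is no jump date, and $Z\le e^{6\eta}y_j^2(U_j^2-\theta^2)$ if $j$ is the only one. By (3.5),
$$E(U_j^2-\theta^2)\le(1+o(1))hk^\alpha J.$$
For two or more jump dates, bound $e^{2\eta}U_j^2$ by $C(1+|\varepsilon_j|/b)^2$. These variables are independent, and each has expectation at most $Cb^{-4\alpha/5}$ on its jump event. Summing over the possible sets of jump dates bounds the contribution to $EZ$ by
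$$C\sum_{i\ge2}(Cmb^{-4\alpha/5})^i=O(m^2b^{-8\alpha/5})=o(b^{1-\alpha})=o(hb).$$

For every $\tau\in\mathcal T$ we have $X_\tau^2\le\psi_{\tau\wedge m}+Z$. Since $\psi_m$ is negligible, Assumption E yields
$$EX_\tau^2\le(1+o(1))e^{6\eta}h(\theta^2+k^\alpha J)\sum_{t\ge0}y_t^2+o(hb),$$
uniformly in $\tau$. Finally, $\sum_ty_t^2\sim b/(2k\Delta_M)$. Use (3.3) and let $\eta\to0$. □

The matching exit rule removes the investor after an extreme return, at a threshold determined by $s_t$. The proof does not use mixing.

**Lemma 3.2.** *Under Assumptions E and H, $\underline e\ge(1-o(1))e_H$.*

*Proof.* For each value $s$ of $s_t$, we define an event $D_t$, a number $\varrho_t\in[0,1]$, and a variable $z_t$. The event and the variable are determined by $s$ and $\varepsilon=\varepsilon_t$, and they will satisfy
$$E_tz_t=1,\qquad E_t[z_t(s+\varepsilon)]=0. \tag{3.11}$$

*Regular dates: $|s|\le\sqrt b$.* If $s=0$, take $D_t=\emptyset$ and $z_t=\varrho_t=1$. Otherwise put $a=k\varphi(s)/b$, $D_t=\{a\varepsilon\in D\}$, and
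$$\kappa=\frac{as}{E[a\varepsilon(a\varepsilon-1);D_t]},\qquad\varrho_t=1-\kappa E[1-a\varepsilon;D_t],\qquad z_t=\varrho_t+\kappa(1-a\varepsilon)\mathbf 1_{D_t}.$$
Direct substitution gives (3.11). Since $\beta<2$, both $a$ and $as$ tend to zero uniformly over regular $s$. From (3.3)–(3.6) we obtain, uniformly,
$$\kappa\sim\frac{as}{c|a|^\alpha I}=\frac1{e_H},\qquad1-\varrho_t\sim as,\qquad P(D_t\mid\mathcal F_t)\sim h|\varphi(s)|^\alpha. \tag{3.12}$$
In particular, $\varrho_t\in[0,1]$ for small $h$. On $D_t$ we have $|\kappa(1-a\varepsilon)|\ge\kappa\to\infty$. Therefore
$$E_t[z_t^2;D_t]\sim2\kappa^2c|a|^\alpha I\sim\frac{2as}{e_H}\sim\frac{1-\varrho_t^2}{e_H}. \tag{3.13}$$

*Exceptional dates: $|s|>\sqrt b$.* Put $y=b/|s|^{\beta-1}$, $D_t=\{|\varepsilon|>y\}$, $v=E[\varepsilon^2;D_t]$, and
$$\varrho_t=0,\qquad z_t=1-s\varepsilon\mathbf 1_{D_t}/v.$$
Symmetry gives (3.11). The tail assumption gives $v\ge C^{-1}\min\{1,y^{2-\alpha}\}$, and hence
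$$P(D_t\mid\mathcal F_t)\le Ch|s|^\beta,\qquad s^2/v\le C(s^2+b^{\alpha-2}|s|^\beta). \tag{3.14}$$
Since $Es_0^2<\infty$, a given date is exceptional with probability $o(1/b)$.

*The exit rule.* Fix $\delta\in(0,1/2)$ and let $m=\lfloor b/\delta^2\rfloor$. Put $M_0=1$ and, for $t<m$,
$$M_{t+1}=M_t\varrho_t\mathbf 1_{D_t^c},\qquad\xi_{t+1}=\Big(1-\frac tm\Big)M_tz_t-\Big(1-\frac{t+1}m\Big)M_{t+1},$$
$$w_{t+1}=\mathbf 1_{\{M_t>0\}}\Big[(1-2\delta)\mathbf 1_{D_t}+\delta h+hb\,\mathbf 1_{\{|s_t|>\sqrt b\}}\Big].$$
We check (2.6). Each $z_t$ is square integrable, and (3.11) gives $E(M_tz_tX_{t+1})=E(M_tX_t)$ for every strategy. Thus $\sum_tE(\xi_tX_t)$ telescopes to $1$. The process $M$ vanishes after the first occurrence of $D_t$ or of an exceptional date. For small $h$ this gives
$$\sum_tw_t\le1-2\delta+\delta hm+hb\le1-F(m).$$
By (3.12) and (3.14), $Ew_{t+1}\le(1-\delta+o(1))h\le p_{t+1}$.

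It remains to estimate $\sum_tE(\xi_{t+1}^2/w_{t+1})$, which has three parts.

1. At a regular date on $D_t$, we have $|\xi_{t+1}|\le M_t|z_t|$. Also $M_t^2(1-\varrho_t^2)\le M_t^2-M_{t+1}^2$. By (3.13), this part telescopes to at most $(1+o(1))/((1-2\delta)e_H)$.
2. At a regular date off $D_t$, we have $\xi_{t+1}=M_{t+1}/m$. This part is at most $1/(\delta hm)\sim\delta/(hb)$.
3. At an exceptional date, $\xi_{t+1}^2\le2+2s_t^2\varepsilon_t^2\mathbf 1_{D_t}/v^2$. By (3.14), this part is at most
$$Cm\,E\Big[\frac1{hb}+s_0^2+b^{\alpha-2}|s_0|^\beta;\ |s_0|>\sqrt b\Big]=o\Big(\frac1{hb}\Big).$$

Apply Theorem 2.2 and let $\delta\to0$. □

We turn to Gaussian returns. Fix, once for all markets, a sequence of *signals* $\chi^1,\chi^2,\dots$ with values in $[-1,1]$. The first is $\chi_t^1=\operatorname{sign}R_{t-1}$. Each of the others is a continuous, compactly supported function of $(R_{t-1},\dots,R_{t-l})$ for some $l\ge1$. For every $l$, they are chosen to be uniformly dense among such functions with values in $[-1,1]$. A signal equals zero until enough returns have been observed. Put
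$$G_t^i=\sum_{j<t}\chi_j^iR_j,\qquad A_t=t+\sum_{j<t}|R_j|,\qquad B_{\ell,t}=\Big\{\max_{i\le\ell}G_t^i\le A_t/\ell\Big\}.$$

**Lemma 3.3.** *Under Assumption G, for every $\gamma'\in(0,\gamma)$ there is an $\ell$ such that $P(B_{\ell,t})\le e^{-\gamma't}$ for all large $t$.*

*Proof.* Suppose not. For each $\ell\ge4$, choose $t=t_\ell\ge\ell$ with $P(B_{\ell,t})>e^{-\gamma't}$. Let $E^\ell$ denote expectation conditional on $B_{\ell,t}$.

*A limiting process.* The differences $\nabla_j=R_j-R_{j-1}$, $1\le j<t$, are centered Gaussian with bounded spectral density. Hence $E\exp(C^{-1}\sum_j\nabla_j^2)\le e^t$, and Jensen's inequality gives $E^\ell\sum_j\nabla_j^2\le Ct$.

Since $\chi_j^1R_j\ge|R_{j-1}|-|\nabla_j|$, we have $\sum_{j<t}|R_j|\le2G_t^1+3\sum_j|\nabla_j|$. On $B_{\ell,t}$ this implies $A_t\le2t+6\sum_j|\nabla_j|$. Therefore $E^\ell A_t\le Ct$.

Let $U$ be independent and uniform on $\{0,\dots,t-1\}$. Consider $(R_{U+j})_{j\in\mathbb Z}$ under the conditional law, with zeros outside the observed range. Its coordinates have bounded first moments. Along a subsequence, it converges in finite-dimensional distributions to a stationary process $(Y_j)$. By Fatou's lemma, $E|Y_0|$ and $E(Y_0-Y_{-1})^2$ are finite.

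For $i\ge2$, compact support gives $|\chi_j^iR_j|\le C_i+|\nabla_j|$. Uniform integrability then yields
$$E[\chi^i(Y_{-1},Y_{-2},\dots)Y_0]=\lim E^\ell G_t^i/t\le0.$$
By density, the same inequality holds for $-\chi^i$, and $E[Y_0\mid Y_{-1},Y_{-2},\dots]=0$. Consequently
$$Y_{-1}=-E[Y_0-Y_{-1}\mid Y_{-1},Y_{-2},\dots]$$
is square integrable. The $Y_j$ are thus centered and uncorrelated, with a finite variance $v$.

*The entropy cost.* Write $R=(R_0,\dots,R_{t-1})'$, and let $\mathrm{Ent}_\ell$ be its differential entropy under the conditional law. Then
$$-\log P(B_{\ell,t})=-\mathrm{Ent}_\ell+\tfrac12\log\det(2\pi\Sigma_t)+\tfrac12E^\ell(R-\mu\mathbf 1)'\Sigma_t^{-1}(R-\mu\mathbf 1). \tag{3.15}$$
Let $\phi$ be a Student density with scale $\langle g\rangle^{-1/2}$. Gibbs' inequality gives $\mathrm{Ent}_\ell\le-\sum_jE^\ell\log\phi(R_j)$. Since $\log\phi$ has logarithmic growth, the first-moment bound permits passage to the limit. Letting the degrees of freedom then tend to infinity gives
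$$\limsup\mathrm{Ent}_\ell/t\le\tfrac12\log(2\pi/\langle g\rangle)+\tfrac12v\langle g\rangle. \tag{3.16}$$

Next let $q(\lambda)=\sum_lq_le^{-il\lambda}$ be a trigonometric polynomial with real coefficients and $|q|^2\le g$. Let $\Theta$ be the matrix of convolution with $(q_l)$, keeping only the rows whose indices all lie in $[0,t)$. Since $|q|^2f\le1$, we have $\Theta\Sigma_t\Theta'\le\mathrm{Id}$, or equivalently $\Theta'\Theta\le\Sigma_t^{-1}$. By Fatou's lemma,
$$\liminf t^{-1}E^\ell(R-\mu\mathbf 1)'\Sigma_t^{-1}(R-\mu\mathbf 1)\ge E\Big(\sum_lq_l(Y_{-l}-\mu)\Big)^2=v\langle|q|^2\rangle+\mu^2|q(0)|^2. \tag{3.17}$$

We may let $|q|^2\to g$ uniformly. To do so, take a positive trigonometric polynomial slightly below $f_0^{-1/2}$. Multiply it by a Bernstein polynomial of $x^{d/2}$ on $[0,4]$, evaluated at $x=2-2\cos\lambda$. By concavity, this Bernstein polynomial lies between $0$ and $x^{d/2}$.

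Insert (3.16), (3.17), and Szegő's limit in (3.15). The terms containing $v$ cancel, leaving $\gamma'\ge\gamma$. This is a contradiction. □

The Gaussian strategy keeps one notional account for each of the first $\ell_h=\lfloor L^{1/16}\rfloor$ signals. With $\eta=L^{-3/4}$, put $W_0^i=1/(\ell_hL)$ and
$$W_{t+1}^i=W_t^i+\eta\min\{W_t^i,1\}\chi_t^iR_t,\qquad a_t=\eta\sum_{i\le\ell_h}\min\{W_t^i,1\}\chi_t^i,\qquad u_t=a_tX_t. \tag{3.18}$$
Trading ends at time $m=\lceil L^2\rceil$, or earlier if a return exceeding $L^{5/8}$ in absolute value is observed. Neither $\mu$ nor $f$ enters this rule.

**Lemma 3.4.** *Under Assumptions E and G, strategy (3.18) satisfies $\sup_{\tau\in\mathcal T}EX_\tau^2\le(1+o(1))e_G$.*

*Proof.* Take $h$ small. While all returns are at most $L^{5/8}$ in absolute value, the accounts remain positive and $|a_tR_t|\le L^{-1/16}$. During that time,
$$0<X_t\le\exp\Big(-\sum_{j<t}a_jR_j\Big)=\exp\Big(\frac1L-\sum_iW_t^i\Big)\le e^{1/L}. \tag{3.19}$$
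Let $\Gamma=\{\max_{t<m}|R_t|\le L^{5/8}\}$. On every path, $|X_t|\le e^{1/L}(1+\max_{j<m}|R_j|)$. Since $P(\Gamma^c)\le Cm\exp(-L^{5/4}/C)$, the event $\Gamma^c$ contributes $o(h)$ to $E\max_tX_t^2$.

Define $\Psi(x)=\log x$ for $0<x\le1$ and $\Psi(x)=x-1$ for $x\ge1$. Taylor's formula gives
$$\Psi(x+z\min\{x,1\})\ge\Psi(x)+z-2z^2,\qquad|z|\le\tfrac12.$$
Thus, on $\Gamma$ and for $t\le m$,
$$W_t^i\ge\Psi(W_t^i)\ge-\log(\ell_hL)+\eta G_t^i-2\eta^2L^{5/8}A_t.$$
Fix $\gamma'\in(0,\gamma)$ and take $\ell$ from Lemma 3.3. For small $h$, we have $\ell\le\ell_h$ and $2\eta L^{5/8}\le1/(2\ell)$. By (3.19),
$$X_t^2\le CL^3e^{-\eta t/\ell}\quad\text{on }\Gamma\setminus B_{\ell,t}.$$

Let $t_1=\lceil L/\gamma'\rceil$. Lemma 3.3 gives $P(\bigcup_{t\ge t_1}B_{\ell,t})\le Ch$. Separating the cases $\tau\le t_1$, $t_1<\tau<m$, and $\tau\ge m$, we obtain for every $\tau\in\mathcal T$
$$EX_\tau^2\le e^{2/L}\big(F(t_1)+Ch\big)+CL^3\big(F(m)e^{-\eta t_1/\ell}+e^{-\eta m/\ell}\big)+o(h).$$
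Here $\eta t_1\ge L^{1/4}/\gamma'$, $\eta m\ge L^{5/4}$, and $F(m)=O(hL^2)$. The right side is therefore $(1+o(1))hL/\gamma'$. Let $\gamma'\uparrow\gamma$. □

The matching exit rule now selects long stretches during which the market looks like a fair game.

**Lemma 3.5.** *Under Assumptions E and G, $\underline e\ge(1-o(1))e_G$.*

*Proof.* Fix $\delta\in(0,1)$ and let $m=\lfloor L/(\gamma+5\delta)\rfloor$. Choose $M$ so that the normal law with mean zero and variance $1/\langle g\rangle$ gives $[-M,M]$ probability at least $e^{-\delta}$. Under $Q$, let the returns be independent with this law conditioned on $[-M,M]$. The density $Z_t=dQ/dP$ on $\mathcal F_t$ is bounded, so every shortfall process is a $Q$-martingale.

Let $\Lambda_t$ be the $t\times t$ Toeplitz matrix of $g$. Parseval's identity and the Cauchy–Schwarz inequality give $(x'y)^2\le(x'\Lambda_tx)(y'\Sigma_ty)$. Taking $y=\Sigma_t^{-1}x$ shows that $\Sigma_t^{-1}\le\Lambda_t$. Hence $Z_t\le e^{\delta t+\Phi_t}$, where $\Phi_0=0$ and, with $R=(R_0,\dots,R_{t-1})'$,
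$$\Phi_t=\tfrac12\log\det\Sigma_t+\tfrac t2\log\langle g\rangle+\tfrac12(R-\mu\mathbf 1)'\Lambda_t(R-\mu\mathbf 1)-\tfrac12\langle g\rangle|R|^2.$$

The diagonal entries of $\Lambda_t$ equal $\langle g\rangle$, so the terms $R_j^2$ cancel. Fejér's theorem gives $\mathbf 1'\Lambda_t\mathbf 1/t\to g(0)$. Together with Szegő's limit, this yields $E_Q\Phi_t=\gamma t+o(t)$. Since $\|\Lambda_t\|\le\max g$, the Hanson–Wright and Hoeffding inequalities give
$$Q(\Phi_t>(\gamma+2\delta)m)\le Ce^{-m/C},\qquad t\le m.$$

Let $\zeta$ be the first $t$ with $\Phi_t>(\gamma+2\delta)m$, or $m$ if there is no earlier such date. Then $Q(\zeta<m)\le Cme^{-m/C}$. On the support of $Q$ we have $\Phi_{t+1}-\Phi_t\le C\sqrt m$ for $t<m$. This follows from the bound on $\|\Lambda_{t+1}\|$ and from $\det\Sigma_{t+1}/\det\Sigma_t\le\operatorname{Var}R_0$. Thus, for small $h$,
$$Z_t\le e^{(\gamma+4\delta)m}\quad\text{for }t\le\zeta.$$

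Put
$$\pi_t=\frac{\mathbf 1_{\{\zeta>t\}}+(m-t+1)\mathbf 1_{\{\zeta=t\}}}m,\qquad\xi_t=Z_t\pi_t,\qquad w_t=(1-\delta)hm\,\xi_t.$$
The $\pi_t$ form the conditional law of the minimum of $\zeta$ and an independent uniform date in $\{1,\dots,m\}$. Hence $\sum_tE\xi_t=1$, and optional stopping gives $\sum_tE(\xi_tX_t)=1$. Moreover,
$$\sum_tw_t\le hm\,e^{(\gamma+4\delta)m}\to0,\qquad Ew_t\le(1-\delta)h\big(1+mQ(\zeta<m)\big)\le p_t$$
for small $h$. Theorem 2.2 gives $\underline e\ge(1-\delta)hm$. Let $\delta\to0$. □

**Theorem 3.6.** *Let Assumption E hold. Under Assumption H, $\overline e\sim\underline e\sim e_H$, and (3.8) is asymptotically optimal if $M=M_h\to\infty$ slowly enough. Under Assumption G, $\overline e\sim\underline e\sim e_G$, and (3.18) is asymptotically optimal.*

*Proof.* Since $\Delta_M\to\Delta$, the first statement follows from Lemmas 3.1 and 3.2 by a diagonal argument. The second follows from Lemmas 3.4 and 3.5. □

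## 4. Asymptotically Optimal Strategy and the Efficient Frontier of the Original Problem $P(\omega)$

Combining Theorems 2.1 and 3.6 proves the main result.

**Theorem 4.1.** *Let Assumption E hold and let $h\to0$. Under Assumption H,*
$$\frac{z^2}{V(z)}\sim S_*^2\sim(S^*)^2\sim\frac{\|s_0\|_{\alpha/(\alpha-1)}}{K_\alpha c^{1/\alpha}}\;h^{-1+1/\alpha}. \tag{4.1}$$
*Under Assumption G,*
$$\frac{z^2}{V(z)}\sim S_*^2\sim(S^*)^2\sim\frac{\mu^2/f(0)+\langle\log f\rangle+\log\langle1/f\rangle}{2h\log(1/h)}, \tag{4.2}$$
*where $1/f(0)=0$ if $d>0$. An asymptotically optimal strategy for $P(\omega)$ is*
$$u_t^*=\frac{a_t}{\sigma_t}\Big(x_0+\frac1{2\omega e_h}-x_t\Big). \tag{4.3}$$
*Under H, take $e_h=e_H$ and $a_t$ from (3.8), with $M$ as in Theorem 3.6. Under G, take $e_h=e_G$, $\sigma_t=1$, and $a_t$ from (3.18). In both cases $a_t=0$ once trading has ended.*

Since $S_*\sim S^*$, advance knowledge of the exit rule has no first-order value in the worst case. For comparison, let $S_{\rm ind}=\sup_uS(u,\tau)$ when $\tau$ is independent of the market, as in [10].

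**Theorem 4.2.** *Under Assumption E and either H or G, $C^{-1}/h\le S_{\rm ind}^2\le C/h$ for small $h$. Hence $S_{\rm ind}^2/S_*^2$ has exact order $h^{-1/\alpha}$ under H and $\log(1/h)$ under G.*

*Proof.* By the proof of Theorem 2.1, it suffices to show that $\inf_uEX_\tau^2$ has order $h$. In both models write $R_t=s_t+\varepsilon_t$, where $s_t=E_tR_t$. The lower bound follows from
$$EX_\tau^2\ge p_1EX_1^2\ge p_1E\frac{\operatorname{Var}\varepsilon_0}{\operatorname{Var}\varepsilon_0+s_0^2}.$$

For the upper bound, put $\eta_t=\frac12(t+1)^{-3/4}$, $\psi(s)=s^2/(1+s^2)$, $a_t=\eta_ts_t/(1+s_t^2)$, and $u_t=a_tX_t$. Then
$$X_t=\prod_{j<t}\big(1-\eta_j\psi(s_j)\big)\prod_{j<t}\Big(1-\frac{a_j\varepsilon_j}{1-\eta_j\psi(s_j)}\Big).$$
Inequality (3.9) also holds uniformly for the Gaussian innovations. Since $\sum\eta_j^2<\infty$, the second product has bounded $r$th moments for some $r>2$. The first product lies between $0$ and $\exp(-\eta_t\sum_{j<t}\psi(s_j))$.

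We claim that $P(\sum_{j<t}\psi(s_j)<t/C)$ is negligible in $t$. Under H, this follows from Yokoyama's bound.

Under G, $s_j$ is Gaussian with mean $\mu$ and bounded, nondecreasing variance. Either the mean or, eventually, the variance is nonzero, so $\liminf E\psi(s_j)>0$. Splitting the spectral integral at $|\lambda|=1/t$ gives $\|\Sigma_t\|\le Ct^{2d}$. The covariance matrix of $(s_j)_{j<t}=(R_j-\varepsilon_j)_{j<t}$ obeys a bound of the same order. Since $\psi$ is Lipschitz, Gaussian concentration bounds the probability by $C\exp(-t^{1-2d}/C)$. This proves the claim.

Hölder's inequality now shows that $EX_t^2$ is negligible in $t$. Ending trade at $m=\lfloor h^{-1/2}\rfloor$ gives $EX_\tau^2\le2h\sum_tEX_t^2+EX_m^2\le Ch$. □

**Remark 4.3.** The two formulas respond differently to serial correlation. In (4.1), two markets with the same innovation law and the same law of $s_0$ have the same leading frontier, however $s_t$ evolves within Assumption H. The proportion $a_t$ is myopic: up to truncation, it is proportional to $\operatorname{sign}(s_t)|s_t|^{1/(\alpha-1)}$.

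In (4.2), the last two terms of the numerator form the logarithm of the ratio of the prediction variance $e^{\langle\log f\rangle}$ to the interpolation variance $1/\langle1/f\rangle$. Under long memory ($d>0$), the risk premium disappears from the leading term.

**Remark 4.4.** The strategy that is optimal for independent exit can lose a power of $h$ even with Gaussian returns. Take independent Gaussian returns with $\mu\ne0$. The strategy of [10] then has normalized shortfall $X_t=\prod_{j<t}(1-aR_j)$, where $a=\mu/ER_0^2$.

Let $q=P(|1-aR_0|\ge2)\in(0,1)$, and let $t$ be the least integer with $q^t\le h$. The construction in Theorem 2.2 gives an exit time that equals $t$ with conditional probability at least $1/2$ whenever all of the first $t$ factors have modulus at least $2$. Also $|EX_\tau|^2\le\sum_jEX_j^2\le C$. Thus $\operatorname{Var}(X_\tau)\ge4^th/C$, and the squared Sharpe ratio is $O(h^{-1+\kappa})$ with $\kappa=\log4/\log(1/q)>0$.

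## 5. Extension to Multiple Risky Assets

Now let $R_t,u_t\in\mathbb R^n$ and $x_{t+1}=x_t+R_t'u_t$, with $n$ fixed.

In the vector form of Assumption H, $\sigma_t$ is an invertible matrix and $\varepsilon_t$ is spherically symmetric. The tail condition is imposed on one coordinate of $\varepsilon_t$. The stationarity, mixing, and moment conditions are imposed on $|s_t|$.

In the vector form of Assumption G, $f_0$ is a continuous positive definite matrix function, and $g=f^{-1}$.

**Theorem 5.1.** *Let Assumption E hold. Under the vector form of H, (4.1) holds with $(E|s_0|^\beta)^{1/\beta}$ in the numerator. Under the vector form of G, (4.2) holds with numerator*
$$\mu'g(0)\mu+\langle\log\det f\rangle+\log\det\langle g\rangle. \tag{5.1}$$

*Proof.* Under H, let $v_t=s_t/|s_t|$, with a fixed unit vector when $s_t=0$. The portfolio $(\sigma_t')^{-1}v_t$ has return $|s_t|+v_t'\varepsilon_t$, which satisfies the scalar assumption. Lemma 3.1 applies to this portfolio.

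Construct $z_t$ for it as in Lemma 3.2. By spherical symmetry, the component of $\varepsilon_t$ orthogonal to $v_t$ has mean zero given $\mathcal F_t$ and $v_t'\varepsilon_t$. Hence $E_t(z_tR_t)=0$ for the whole vector, and the lower bound holds against all strategies.

Under G, the proofs of Lemmas 3.3–3.5 apply with the following substitutions.

- Signals take values in the unit ball, $\chi_t^1=R_{t-1}/|R_{t-1}|$, and their products with returns are inner products.
- In Lemma 3.3, $v$ is the covariance matrix of $Y_0$ and $\phi$ is multivariate Student with scale matrix $\langle g\rangle^{-1}$. The right side of (3.16) becomes $\frac12\log\det(2\pi\langle g\rangle^{-1})+\frac12\operatorname{tr}(v\langle g\rangle)$.
- The polynomial $q$ has real matrix coefficients and satisfies $q^*q\le g$. It is obtained by uniformly approximating $(1-\delta)f_0^{-1/2}$ and using the same scalar Bernstein factor. The right side of (3.17) tends to $\operatorname{tr}(v\langle g\rangle)+\mu'g(0)\mu$, so the trace terms cancel.
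- In Lemma 3.5, the coordinates of $\langle g\rangle^{1/2}R_t$ under $Q$ are independent standard normals, each conditioned on a bounded symmetric interval of probability at least $e^{-\delta/n}$. The matrix $\Lambda_t$ is block Toeplitz with diagonal blocks $\langle g\rangle$, and the vector form of Szegő's limit is used.

These substitutions prove the three lemmas with $2\gamma$ equal to (5.1), which is positive by strict concavity of $\log\det$. Theorem 2.1 completes the proof. □

## 6. Numerical Example

As in [10], consider the stationary AR(1) process
$$R_t=\mu+\rho(R_{t-1}-\mu)+\sigma\sqrt{1-\rho^2}\,\varepsilon_t,\qquad|\rho|<1. \tag{6.1}$$

For standard normal innovations, $f(\lambda)=\sigma^2(1-\rho^2)/|1-\rho e^{i\lambda}|^2$. Formula (3.7) becomes
$$\gamma=\frac12\Big[\frac{\mu^2}{\sigma^2}\,\frac{1-\rho}{1+\rho}+\log(1+\rho^2)\Big]. \tag{6.2}$$
With $\mu=\sigma$, this gives the following values.

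| $\rho$ | 0 | 0.1 | 0.4 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\gamma$ | 0.5000 | 0.4141 | 0.2885 | 0.2876 | 0.3230 |

The guaranteed variance is asymptotically proportional to $1/\gamma$, so it rises along $\rho=0.1,0.4,0.7$. Zhang and Li [10] report the opposite ordering for these correlations with three periods and independent exit. Their ordering therefore does not carry over to the present Gaussian problem.

Next let the innovations be Student with four degrees of freedom, scaled to unit variance, and let $\mu\ne0$. Then $\alpha=4$ and $c=3/2$. Formula (3.2) gives $\theta\approx1.69$ and $K_4\approx2.33$, so
$$V(z)\sim\frac{K_4c^{1/4}}{\|s_0\|_{4/3}}\,h^{3/4}z^2,\qquad K_4c^{1/4}\approx2.57,\qquad s_0=\frac{\mu}{\sigma\sqrt{1-\rho^2}}+\sum_{j\ge1}\rho^j\varepsilon_{-j}. \tag{6.3}$$
By symmetry, $E|s_0|^{4/3}$ is an even convex function of each coefficient in this series, including the constant term. It is therefore nondecreasing in $|\rho|$. With these heavy-tailed innovations, stronger correlation never worsens the leading frontier, although the mean and all autocovariances are the same as in the Gaussian case.

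## 7. Conclusion

For discounted wealth and a small, initially almost constant exit probability, we have determined the leading term of the mean-variance frontier that can be guaranteed without knowing how exit depends on returns. In the heavy-tailed class, dependence costs a factor of order $h^{-1/\alpha}$ in squared Sharpe ratio, and a myopic strategy is asymptotically optimal. In the Gaussian class, it costs a factor of order $\log(1/h)$, and the best guaranteed Sharpe ratio is reached without knowing the mean or the correlations. In both classes, explicit nonanticipating exit times show that the constants cannot be improved. Exact frontiers for fixed $h$, undiscounted wealth, and tails between the two classes are not treated here.
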